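# Weighted Kolmogorov Smirnov testing: sharp limits on the power gained by weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene Set Enrichment Analysis (GSEA) and the Weighted Kolmogorov Smirnov (WKS) test of Charmpi and Ycart both depend on a weight function. Sharp limits on what the weights can achieve are obtained, in the model where a gene set is an i.i.d. sample of size $n$. Suppose first that an unknown top fraction of the list, between two negative powers of $n$, is enriched by $\rho$ standard deviations. With positive, continuous, nonincreasing weights, either test can be made uniformly consistent if and only if $\rho^2/\log n\to\infty$. The lower bound allows the weights and the critical value to depend arbitrarily on $n$, and uses no Gaussian approximation. For fractions above $n^{-a}$ with $a<1/2$, nonmonotone weights are constructed with which WKS only needs $\rho^2/\log\log n\to\infty$. Suppose next that a local alternative is known, and that fixed weights, not necessarily monotone, are tuned to it. As the level tends to zero, the efficiency that WKS can guarantee relative to the Neyman-Pearson test is exactly $1/4$. Over monotone alternatives it is exactly $1/2$.

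## 1 Introduction

The GSEA test of Subramanian et al. (2005) was obtained by putting weights into the Kolmogorov Smirnov (KS) statistic. Charmpi and Ycart (2014) changed its centering, proved a limit theorem under the null hypothesis, and called the resulting procedure WKS. They pointed out that the data may be transformed before testing, for instance into ranks. The weights are thus at the disposal of the user. The question addressed here is how much power can be gained by choosing them as well as possible.

The model of Charmpi and Ycart will be used. Genes are points of $[0,1]$, and a gene set is an i.i.d. sample $(U_1,\ldots,U_n)$, uniform under the null hypothesis $P_0$. A *weight function* is a continuous positive function $g$ on $[0,1]$, whose primitive $G(t)=\int_0^tg$ satisfies $G(1)=1$. It is *ranked* if it is nonincreasing, as happens when genes are numbered by decreasing weight. Let

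$$
S_n(t)=\frac{\sum_{k=1}^n g(U_k)\,\mathbb I_{U_k\le t}}{\sum_{k=1}^n g(U_k)},\qquad D_n=\sup_{t\in[0,1]}|S_n(t)-H(t)| .
$$

The centering is $H(t)=t$ for GSEA, and $H=G$ for WKS. Both tests reject when $D_n$ exceeds a threshold $d_n$.

In the simplest form of enrichment, a proportion $\theta$ of the gene set comes from the top fraction $\varepsilon$ of the list. Denote by $P_{\varepsilon,\rho}$ the distribution of an $n$-sample with density

$$
p_{\varepsilon,\rho}=1-\theta+\frac{\theta}{\varepsilon}\,\mathbb I_{[0,\varepsilon]},\qquad \theta=\rho\sqrt{\varepsilon/n}.
$$

The count of genes in $[0,\varepsilon]$ is then shifted by about $\rho$ standard deviations. If $\varepsilon$ were known, $\rho\to\infty$ would suffice for detection. Here it is only known that

$$
\varepsilon\in I_n=[n^{-a},n^{-b}],
$$

where $0<b<a<1$ are fixed. A sequence of tests is *uniformly consistent* if its rejection probability tends to $0$ under $P_0$, and to $1$ under $P_{\varepsilon,\rho_n}$, uniformly over $\varepsilon\in I_n$. It is assumed throughout that $\rho_n^2\le n^b$, so that $\theta\le1$.

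The main result is a lower bound.

**Theorem 1.1.** *Let $(g_n)$ be any sequence of ranked weight functions, and let $D_n$ be the corresponding GSEA or WKS statistic. Let $(d_n)$ be any thresholds such that $P_0(D_n>d_n)\to0$. If $\rho_n^2=O(\log n)$, then*

$$
\inf_{\varepsilon\in I_n}P_{\varepsilon,\rho_n}(D_n>d_n)\longrightarrow0 .
$$

The order $\log n$ is exact, and for WKS the ranking hypothesis cannot be dropped.

**Theorem 1.2.**

1. *If $\rho_n^2/\log n\to\infty$, then both tests are uniformly consistent with ranked weights proportional to $\max(t,1/n)^{-1/2}$ and suitable thresholds.*
2. *If $a<1/2$ and $\rho_n^2/\log\log n\to\infty$, then there are weight functions $g_n$, not required to be ranked, and thresholds for which WKS is uniformly consistent.*

The second question is how well WKS can do when the alternative is known. Denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2([0,1])$. A *direction* is a bounded function $h$ with $\int h=0$ and $\|h\|>0$. Set

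$$
f_t=g\,\big(\mathbb I_{[0,t]}-G(t)\big),\qquad \sigma=\sup_t\|f_t\|,\qquad e(g,h)=\frac{\sup_t\langle f_t,h\rangle^2}{\sigma^2\,\|h\|^2}. \tag{1}
$$

As recalled in section 3, $e(g,h)$ is the limit, as the level tends to $0$, of the Pitman efficiency of WKS with fixed weights $g$ relative to the Neyman-Pearson test in direction $h$.

**Theorem 1.3.** *The supremum being taken over all weight functions, and the infimum over directions,*

$$
\inf_h\ \sup_g\ e(g,h)=\frac14,\qquad\qquad \inf_{h\ \mathrm{monotone}}\ \sup_g\ e(g,h)=\frac12 .
$$

The closest antecedent of Theorem 1.1 is due to Abelson and Tukey (1963): the best single linear contrast against ordered means loses a logarithmic factor. The use of Hardy's inequality below is a continuous form of that phenomenon. However, $D_n$ is a supremum of ratios, and a supremum can avoid this loss. Higher criticism (Donoho and Jin, 2004) does so, because its null fluctuations have order $\sqrt{\log\log n}$ (Eicker, 1979; Jaeschke, 1979). The construction in part 2 of Theorem 1.2 imitates that test. For the same reason, Theorem 1.1 cannot follow from limitations shared by all tests, such as those of Janssen (2000).

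Nor does it follow from the limit theorem of Charmpi and Ycart, or from its version for square integrable weights (Pournaderi, 2026). When $g$ depends on $n$, a single gene may carry most of the weight, and $S_n$ need not be close to $G$.

Power comparisons between particular gene set statistics were made by Efron and Tibshirani (2007) and Newton et al. (2007). Efficiencies of KS statistics in which the empirical process is divided by a function of $t$ have been much studied: see Nikitin (1995) and Ćmiel et al. (2020). In WKS the weights are attached to the observations, and they also determine the centering. To our knowledge, its efficiency has not been optimized before.

The three theorems are proved in section 2. Section 3 gives their interpretation for testing at small levels, and compares some explicit weights.

## 2 Theoretical background

Theorem 1.1 is proved by coupling. An enriched sample is obtained by displacing a few points of a null sample. Other displacements of the same sample are built, which the test cannot detect. It is then shown that, for a well chosen $\varepsilon$, a rejection of the enriched sample would force a rejection of one of the others.

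### 2.1 Notations and mild moves

The index $n$ is omitted, and $n$ is assumed large. For a sample $U$, let

$$
X(t)=\sum_kg(U_k)\,\mathbb I_{U_k\le t},\qquad Y(t)=X(1)-X(t),
$$

so that $S=X/(X+Y)$. The sample *overshoots* at $t$ if $S(t)>H(t)+d$, and *undershoots* at $t$ if $S(t)<H(t)-d$. It is rejected if and only if it does one or the other at some $t$.

From now on $U$ is a null sample, and the hypotheses of Theorem 1.1 hold. Fix $\lambda\in(0,1/4]$ and define

$$
\bar g(u)=g\big(\max(u,\lambda/n)\big),\qquad \Gamma(t)=\int_0^t\bar g,\qquad m=\Gamma(1),
$$

$$
\omega(t)=\Big(n\int_0^t\bar g^2\Big)^{1/2},\qquad v(t)=\frac{\omega(t)}{nm},\qquad \kappa=v(1).
$$

Since $\bar g$ is nonincreasing, and $nm^2\le\omega(1)^2\le nm\,\bar g(0)$,

$$
t\le\frac{\Gamma(t)}m\le\frac{\omega(t)^2}{\omega(1)^2},\qquad \kappa\ge\frac1{\sqrt n},\qquad \omega(\lambda/n)=\sqrt\lambda\,\bar g(0)\ge\sqrt\lambda\,\kappa\,\omega(1). \tag{2}
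$$

Let $E$ be the event that no $U_k$ lies in $[0,\lambda/n]$. Its probability is at least $1-\lambda$. An event is called *negligible* if the probability of its intersection with $E$ tends to $0$. In the proof of Theorem 1.1, stochastic orders are understood on $E$.

On $E$, $g$ can be replaced by $\bar g$ in $X$. For any deterministic $t=t_n$,

$$
X(1)=O_P(nm),\qquad \sup_{u\le t}|X(u)-n\Gamma(u)|=O_P(\omega(t)). \tag{3}
$$

The first bound is Markov's inequality. For the second, symmetrize the sum and apply Doob's inequality conditionally on $U$. With $\bar g$ in place of $g$, the expectation of the supremum is at most $4\omega(t)$.

Two scales and one auxiliary function will be needed:

$$
\tau=n^{-(3+a)/4},\qquad \mu=n^{-(a+b)/2},\qquad \varphi(u)=\big(g(\max(u,\tau))-g(1/2)\big)_+ .
$$

Note that $n\tau\to\infty$ and $\varphi\le\bar g$. The function $\varphi$ is nonincreasing, vanishes on $[1/2,1]$, and satisfies $\sup\varphi\le\|\varphi\|/\sqrt\tau$.

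A *move* is given by two nonnegative functions with the same integral, a *source* $q_-\le1$ and a *target* $q_+$. Independently for each $k$, with probability $q_-(U_k)$, the point $U_k$ is replaced by a fresh point with density proportional to $q_+$. The result is an i.i.d. sample with density $q=1-q_-+q_+$.

The move is *mild* if $n\|q-1\|^2=O(1)$. By the Cauchy-Schwarz inequality, the moved sample is rejected with probability at most

$$
P_0(D>d)^{1/2}\,\big(1+\|q-1\|^2\big)^{n/2}.
$$

Therefore, *after a mild move, the probability of rejection still tends to $0$*. Two mild moves with disjoint sources can be performed together, and the result is mild.

Let $K>0$ be a constant, and let $f\ge0$ be nonzero and supported in $[0,1/2]$. *Adding $f$* is the move with target $Kf/(\sqrt n\|f\|)$, whose source is a multiple of $\mathbb I_{[1/2,1]}$. *Removing $f$* is the move in which that source and target are exchanged. Both are mild, since $n\|q-1\|^2\le3K^2$.

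Let $R$ be the sum of the values of $f$ at the points added to, or removed from, $[0,1/2]$. It is a sum of i.i.d. variables, with mean $K\sqrt n\|f\|$ and variance at most $K\sqrt n\|f\|\sup f$. By Chebyshev's inequality,

$$
\mathrm{Prob}\Big(R<\frac K2\sqrt n\,\|f\|\Big)\le\frac4K\,\frac{\sup f}{\sqrt n\,\|f\|}. \tag{4}
$$

Only two kinds of functions will be used.

- The function $f=\bar g\,\mathbb I_{[0,t]}$, with $\lambda/n\le t\le1/4$, will be added. By (2), the last ratio in (4) is at most $\lambda^{-1/2}$.
- Restrictions $f$ of $\varphi$ with $\|f\|\ge\|\varphi\|/2$ will be added or removed. The ratio is at most $2/\sqrt{n\tau}\to0$, so removal is well defined.

In both cases, $R$ exceeds any given $O_P(\sqrt n\|f\|)$ quantity, outside an event whose probability can be made arbitrarily small by taking $K$ large.

### 2.2 The enriched sample

For $\varepsilon\in I_n$, let $U'$ result from the move with source $4\theta\,\mathbb I_{[1/4,1/2)}$ and target $(\theta/\varepsilon)\mathbb I_{[0,\varepsilon]}$. Its density differs from $p_{\varepsilon,\rho}\ge1-\theta$ by at most $3\theta$, and $n\theta^2=\rho^2\varepsilon\to0$. Hence the total variation distance between the law of $U'$ and $P_{\varepsilon,\rho}$ tends to $0$, and it suffices to study $U'$. Its functions are denoted by $X',Y',S'$.

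Let $V_1,\ldots,V_M$ be the new points, so that $\mathbb EM=n\theta$. The expected number of them in $[0,\tau]$ is at most $\rho\tau n^{(1+a)/2}\to0$. We may thus assume that there are none. Put

$$
A=\sum_jg(V_j),\qquad W=\sum_j\varphi(V_j).
$$

Each displaced point goes to the left, and its former weight was at least $g(1/2)$. Moreover $g(1/2)\le2m$. Hence, for all $t$,

$$
X(t)\le X'(t)\le X(t)+A,\qquad X'(1)\le X(1)+W,\qquad A\le W+2Mm. \tag{5}
$$

The fraction $\varepsilon$ is now chosen. Let $\Phi(u)=\int_0^u\varphi$. Hardy's inequality (Hardy et al., 1952, Theorem 327) states that

$$
\int_0^\mu\frac{\Phi(u)^2}{u}\,\frac{\mathrm du}u\le4\int_0^\mu\varphi^2 .
$$

So there is an $\varepsilon^*\in[n^{-a},n^{-(3a+b)/4}]$ such that

$$
\frac{\Phi(\varepsilon^*)^2}{\varepsilon^*}\le\frac{16}{(a-b)\log n}\int_0^\mu\varphi^2 .
$$

Take $\varepsilon=\varepsilon^*$. Since $\rho^2=O(\log n)$,

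$$
\mathbb EW=\rho\sqrt{n/\varepsilon}\;\Phi(\varepsilon)=O\big(\sqrt n\,\|\varphi\,\mathbb I_{[0,\mu]}\|\big).
$$

Also $n\theta m=o(m\sqrt{n\mu})$, and $m\sqrt{n\mu}\le\omega(\mu)$ by (2). Consequently,

$$
W=O_P(\sqrt n\,\|\varphi\|),\qquad A+n\theta m=O_P(\omega(\mu)). \tag{6}
$$

**Lemma 2.1.** *Let $\varepsilon=\varepsilon^*$.*

1. *For any fixed $\eta>0$, the event that $U'$ undershoots at some $t$ with $S'(t)\le1-\eta$ is negligible.*
2. *Let $t_0\in[\lambda/n,\mu]$ be deterministic, with $\omega(\mu)=O(\omega(t_0))$. The event that $U'$ overshoots at some $t\ge t_0$ is negligible.*

*Proof.* The range of $t$ is split into finitely many intervals. On each of them one mild move, not depending on $t$, will deviate at least as much as $U'$, provided that its sum $R$ exceeds an $O_P(\sqrt n\|f\|)$ quantity. The lemma then follows from (4), by letting $n$ and then $K$ tend to infinity.

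*Undershoots.* For $t\ge\varepsilon$, one has $X'(t)\ge X(t)$ and $Y'(t)\le Y(t)$. So if $U'$ undershoots at $t$, then $U$ does too.

For $t<\varepsilon$, put $y=X(t)/(X(1)+W)$. By (5), $y\le S'(t)\le1-\eta$. It suffices to bring the value of $S(t)$ down to $y$ or below. If $\varphi=0$, then $y=S(t)$ already. Otherwise choose $t_1$ with $\int_0^{t_1}\varphi^2=\|\varphi\|^2/2$.

If $t\le t_1$, add $\varphi\,\mathbb I_{(t_1,1/2]}$. This leaves $X(t)$ unchanged, and increases $X(1)$ by at least $R$. The new value of $S(t)$ is at most $y$ as soon as $R\ge W$.

If $t>t_1$, remove $\varphi\,\mathbb I_{[0,t_1]}$. This decreases $X(t)$ by some $\bar R\ge R$, and $X(1)$ by at most $\bar R$. The inequality

$$
X(t)-\bar R\le y\,(X(1)-\bar R)
$$

is equivalent to $yW\le(1-y)\bar R$. It holds as soon as $R\ge W/\eta$. By (6), part 1 is proved.

*Overshoots at $t\ge1/8$.* Take the $M$ points of $U$ that were displaced to form $U'$, and send them instead to independent uniform positions in $[0,1/8]$. This move is mild because $n\theta^2\to0$. At the same time add $\varphi\,\mathbb I_{[0,1/8]}$, whose norm is at least $\|\varphi\|/2$. If $\varphi=0$, add nothing; then $R=W=0$.

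Compared with $U'$, the resulting sample has no more weight to the right of $t$. Its weight in $[0,t]$ is at least $X'(t)-W+R$. So it overshoots wherever $U'$ does, as soon as $R\ge W$.

*Overshoots at $t_0\le t<1/8$.* Let $N$ be the number of $U_k$ in $[1/8,1/4]$, and $\xi=M/N=O_P(\theta)$. Since $Y(t)\ge Ng(1/4)$,

$$
Y'(t)\ge Y(t)-Mg(1/4)\ge(1-\xi)Y(t).
$$

With probability tending to $1$, $\xi\le1/2$, and then

$$
\frac{X'(t)}{Y'(t)}\le\frac{X(t)+A}{(1-\xi)Y(t)}\le\frac{X(t)+2A+2\xi X(1)}{Y(t)} .
$$

Adding $\bar g\,\mathbb I_{[0,t_0]}$ to $U$ gives a ratio at least $(X(t)+R)/Y(t)$. By (3) and (6), $2A+2\xi X(1)=O_P(\omega(t_0))$. This proves part 2. ∎

### 2.3 Proof of Theorem 1.1

Since $\lambda$ is arbitrarily small, it suffices to show that every subsequence has a further subsequence along which, for some $\varepsilon\in I_n$, the rejection of $U'$ is negligible. So it may be assumed that either $\kappa$ is bounded away from $0$, or $\kappa\to0$. Except in the very last case, $\varepsilon=\varepsilon^*$.

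Lower bounds on $d$ will come from one remark. Adding $\bar g\,\mathbb I_{[0,t]}$ increases $X(t)$ by at least $R$, and does not increase $Y(t)$. Hence the new value $S^K(t)$ satisfies

$$
S^K(t)\ge S(t)+(1-S(t))\,\frac R{X(1)+R}. \tag{7}
$$

**Case $\kappa\ge\kappa_0>0$, both tests.** Apply (7) with $t=\lambda/n$ and $K=16/\sqrt\lambda$. By (2), (4) and Markov's inequality, with probability at least $1/4$,

$$
S(\lambda/n)=0,\qquad X(1)\le4nm,\qquad R\ge8\kappa^2nm .
$$

The null sample and the moved sample are both accepted with probability tending to $1$. Their values at $\lambda/n$ then differ by at most $2d$. Therefore

$$
d\ge\eta:=\frac{\kappa_0^2}{1+2\kappa_0^2}.
$$

Any undershoot of $U'$ thus has $S'(t)\le1-\eta$, and part 1 of Lemma 2.1 applies. By (2), part 2 applies with $t_0=\lambda/n$. To the left of that point $S'=0$, so no overshoot occurs there. This settles the case.

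**Case $\kappa\to0$, common estimates.** By (3), $X(1)=nm(1+O_P(\kappa))$. By (2), $\kappa\Gamma(t)/m\le v(t)$. Hence, for deterministic $t$,

$$
\sup_{u\le t}\Big|S(u)-\frac{\Gamma(u)}m\Big|=O_P(v(t)). \tag{8}
$$

Since $A=O_P(\omega(1))$, (5) also gives

$$
\sup_{u\le1}\Big|S'(u)-\frac{\Gamma(u)}m\Big|=O_P(\kappa). \tag{9}
$$

Define $\bar t$ by $\Gamma(\bar t)=m/4$. By (2), $\bar t\le1/4$ and $v(\bar t)\ge\kappa/2$. Moreover $\bar t>\lambda/n$, because $\Gamma(\lambda/n)/m\le\sqrt\lambda\,\kappa\to0$. We claim that for every deterministic $t=t_n\in[\lambda/n,\bar t\,]$,

$$
\frac{H(t)+d-\Gamma(t)/m}{v(t)}\longrightarrow+\infty. \tag{10}
$$

Indeed, let $K\ge16/\sqrt\lambda$. By (4) and (8) there is a constant $C$, not depending on $K$, such that with probability at least $1/4$,

$$
\frac{\Gamma(t)}m-Cv(t)\le S(t)\le\frac12,\qquad X(1)\le2nm,\qquad R\ge\frac K2\,nm\,v(t).
$$

Since $v(t)\to0$, (7) then gives $S^K(t)\ge\Gamma(t)/m+(K/12-C)v(t)$ for large $n$. But $S^K(t)\le H(t)+d$ with probability tending to $1$. As $K$ is arbitrarily large, (10) follows.

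**Case $\kappa\to0$, WKS.** Put $c=1-m\ge0$. For $t\ge\lambda/n$, $G(t)=c+\Gamma(t)$, so that

$$
G(t)-\frac{\Gamma(t)}m=c\,\Big(1-\frac{\Gamma(t)}m\Big).
$$

On $E$, the null statistic is at least $G(\lambda/n)\ge c$. Since the level tends to $0$, $d\ge c$ for large $n$. The numerator in (10) is then at most $2d$, and taking $t=\bar t$ yields $d/\kappa\to\infty$. By (9), uniformly for $t\ge\lambda/n$,

$$
G(t)-S'(t)=c\,(1-S'(t))+o_P(d),\qquad 0\le c\le d .
$$

For $t<\lambda/n$, $S'(t)=0$. Outside a negligible event, there is thus no overshoot, and any undershoot has $S'(t)\le1/2$. Part 1 of Lemma 2.1 concludes.

**Case $\kappa\to0$, GSEA.** The function $\psi(t)=\Gamma(t)/m-t$ is concave and nonnegative. Hence (10) at $\bar t$ yields $d/\kappa\to\infty$, and by (9) undershoots are negligible. For overshoots, put

$$
\gamma=1-\frac{g(\mu)}m,
$$

so that the slope of $\psi$ at $\mu$ is $-\gamma$. Along a further subsequence, one of the following two situations holds.

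*First situation: $\gamma\mu\le v(\mu)$.* Let $t_0=\min(\mu,\bar t)$, so that $v(t_0)\ge v(\mu)/2$. Overshoots at $t\ge t_0$ are negligible by Lemma 2.1. For $t\le t_0$, concavity gives $\psi(t)\le\psi(t_0)+v(\mu)$. By (5), (6) and (8),

$$
\sup_{t\le t_0}\big(S'(t)-t\big)\le\psi(t_0)+O_P(v(t_0)).
$$

By (10) at $t_0$, this is less than $d$ outside a negligible event.

*Second situation: $\gamma\mu>v(\mu)$.* By (2),

$$
\gamma>\kappa/\sqrt\mu\ge(n\mu)^{-1/2}. \tag{11}
$$

Here we take $\varepsilon=n^{-b}$ instead of $\varepsilon^*$, so (9) must be checked again. Since $g(\mu)<m$, the Cauchy-Schwarz inequality gives $\Gamma(\varepsilon)\le\sqrt{\mu/n}\,\omega(1)+\varepsilon m$. Therefore

$$
\mathbb E\sum_j\bar g(V_j)=\rho\sqrt{n/\varepsilon}\;\Gamma(\varepsilon)\le\rho\big(\sqrt{\mu/\varepsilon}+\sqrt\varepsilon\big)\,\omega(1)=o(\omega(1)).
$$

Thus (9) remains true, and undershoots remain negligible.

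Let $t_2=\varepsilon/\log n$, which exceeds $2\mu$. Perform on $U$ only those displacements for which $V_j\le t_2$. This move is mild, because $n\|q-1\|^2=\rho^2/\log n+o(1)$. The remaining displacements leave $X(t)$ unchanged for $t\le t_2$, and do not decrease $X(1)$. Hence overshoots of $U'$ on $[0,t_2]$ are negligible.

Finally, let $N(t)$ be the number of $U_k$ in $(\mu,t]$. The process $N(t)/(t-\mu)$ is a reverse martingale. By Doob's inequality and (11),

$$
\sup_{t\ge t_2}\frac{N(t)+M}{n(t-\mu)}\le1+O_P\Big(\frac1{\sqrt{nt_2}}+\frac\theta{t_2}\Big)=1+o_P(\gamma),
$$

because $\mu/\varepsilon$ is a negative power of $n$. Each point of $(\mu,1]$ has weight at most $(1-\gamma)m$. By (11) again, $X'(1)\ge X(1)=nm(1+o_P(\gamma))$. Outside a negligible event, for all $t\ge t_2$,

$$
S'(t)-S'(\mu)\le(1-\gamma)(1+o_P(\gamma))(t-\mu)\le t-\mu .
$$

An overshoot at $t\ge t_2$ then implies one at $\mu$, which has been excluded. The proof is complete. ∎

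### 2.4 Proof of Theorem 1.2

*Part 1.* The weight function is

$$
g(t)=\frac{\max(t,1/n)^{-1/2}}{2-n^{-1/2}} .
$$

Direct integration gives $\|g\|^2\le1+\log n$ and $|G(t)-\sqrt t|\le n^{-1/2}$. Set

$$
x=(\rho^2\log n)^{1/4},\qquad d=\sup|G-H|+x/\sqrt n .
$$

Then $x/\sqrt{\log n}\to\infty$ and $x/\rho\to0$. Under $P_0$, the argument for (3) gives $\sup|S-G|=O_P(\sqrt{\log n/n})$. So the level tends to $0$.

For both centerings, $\sup|G-H|\le G(1/4)-H(1/4)+2/\sqrt n$. The test therefore rejects if $S(1/4)>r$, where

$$
r=G(1/4)+(x+2)/\sqrt n\longrightarrow1/2 .
$$

Equivalently, it rejects if $\sum_kg(U_k)(\mathbb I_{U_k\le1/4}-r)>0$. Under $P_{\varepsilon,\rho}$, uniformly over $I_n$, this sum has mean

$$
-(1-\theta)(x+2)\sqrt n+n\theta(1-r)\frac{G(\varepsilon)}\varepsilon=\Big(\frac12+o(1)\Big)\rho\sqrt n .
$$

Its variance is at most $n(1+\rho/\sqrt{n\varepsilon})(1+\log n)=o(n\rho^2)$. Chebyshev's inequality concludes.

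*Part 2.* Most of the weight will be placed on a set that the sample does not visit. This changes the centering without changing $S$. Let $F_n$ be the empirical distribution function. By Eicker (1979) and Jaeschke (1979), under $P_0$,

$$
\sup_{0<t<1}\frac{\sqrt n\,|F_n(t)-t|}{\sqrt{t(1-t)}}=O_P\big(\sqrt{\log\log n}\big). \tag{12}
$$

Put $z=\min\{(\rho^2\log\log n)^{1/4},\log n\}$, so that $z/\sqrt{\log\log n}\to\infty$ and $z/\rho\to0$. Take $d=n^{-a}$ and

$$
L(t)=\max\big\{0,\ t+z\sqrt{t/n}-d,\ 2t-1\big\}.
$$

Since $a<1/2$, $z/\sqrt n\le d$ for large $n$. Then $L$ is a continuous distribution function on $[0,1]$, and $L(t)\le t$.

Divide $[0,1]$ into finitely many intervals on which $L$ increases by at most $1/n$. In each, place a continuous nonnegative bump whose integral is that increment. Choose the bumps with total support of measure at most $n^{-3}$, and call their sum $k$. Then $g=1/n+(1-1/n)k$ is a weight function, and $|G-L|\le2/n$.

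All the densities considered are bounded by $n$. So with probability at least $1-1/n$, no point meets a bump, and $S=F_n$. We work on that event.

Under $P_0$, an undershoot requires $t-F_n(t)>d-2/n$. This has vanishing probability, since $d\sqrt n\to\infty$. An overshoot requires

$$
F_n(t)>\max\{d,\ t+z\sqrt{t/n}\}-2/n .
$$

For $t\le d/2$ this has vanishing probability because $F_n(d/2)/d\to1/2$. For $t>d/2$ it has vanishing probability by (12).

For $\varepsilon\in I_n$, $L(\varepsilon)+d=\varepsilon+z\sqrt{\varepsilon/n}$. So the test rejects if $nF_n(\varepsilon)>n\varepsilon+z\sqrt{n\varepsilon}+2$. Under $P_{\varepsilon,\rho}$ this count is binomial, with mean $n\varepsilon+(1-\varepsilon)\rho\sqrt{n\varepsilon}$ and variance $o(\rho^2n\varepsilon)$. The power tends to $1$ uniformly. ∎

### 2.5 Proof of Theorem 1.3

*Construction of weights.* Definition (1) makes sense for any nonzero $g\ge0$ in $L^2$, if $G(t)$ is read as $\int_0^tg/\int_0^1g$. The value $e(g,h)$ is invariant under scaling of $g$. It is also continuous in $g$ for the $L^2$ norm, since $g\mapsto f_t$ is continuous uniformly in $t$. Such functions may therefore be used in the supremum.

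Let $f\ne0$ have integral $0$, with $f\ge0$ on $[0,t_0]$ and $f\le0$ on $(t_0,1]$. Take

$$
g=\frac{f_+}{\|f_+\|}+\frac{f_-}{\|f_-\|}. \tag{13}
$$

Since $\int f_+=\int f_-$,

$$
s:=G(t_0)=\frac{\|f_-\|}{\|f_+\|+\|f_-\|},\qquad f_{t_0}=\frac f{\|f_+\|+\|f_-\|},\qquad \|f_{t_0}\|^2=s^2+(1-s)^2 .
$$

For $t\le t_0$, put $r=G(t)\le s$ and $w=\int_0^tg^2\in[0,1]$. Then

$$
\|f_t\|^2=(1-r)^2w+r^2(2-w)\le\max\{2r^2,\ (1-r)^2+r^2\}\le\max\{2s^2,1\}\le2\|f_{t_0}\|^2 .
$$

The case $t\ge t_0$ is symmetric. Hence $\sigma^2\le2\|f_{t_0}\|^2$, and

$$
e(g,h)\ge\frac{\langle f,h\rangle^2}{2\,\|f\|^2\|h\|^2}. \tag{14}
$$

If $h$ is monotone, take $f=\pm h$. This gives $e(g,h)\ge1/2$.

For a general direction, choose $t_0$ such that $\int_0^{t_0}|h|=\int_{t_0}^1|h|$, and set

$$
f^{(1)}=h_+\mathbb I_{[0,t_0]}-h_-\mathbb I_{(t_0,1]},\qquad f^{(2)}=h_-\mathbb I_{[0,t_0]}-h_+\mathbb I_{(t_0,1]} .
$$

Their difference is $h$ and their sum has integral $0$, so each has integral $0$. Their product vanishes, so $|\langle f^{(i)},h\rangle|=\|f^{(i)}\|^2$, and one of them has squared norm at least $\|h\|^2/2$. For that one, (14) gives $e(g,h)\ge1/4$.

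*Directions for which no weight does better.* For small $\delta>0$, let $k(u)=\max(u,\delta)^{-1/2}$ and

$$
\ell=\int_0^{1/2}k^2=1+\log\frac1{2\delta}.
$$

Choose $u_0$ with $\int_0^{u_0}k^2=\ell/2$. On $[0,1/2]$, define

$$
h_1=k,\qquad h_2=k\,\big(\mathbb I_{[0,u_0]}-\mathbb I_{(u_0,1/2]}\big).
$$

Extend both to $(1/2,1]$ by $h(u)=-h(1-u)$. They are directions with squared norm $2\ell$, and $h_1$ is monotone. On each half of $[0,1]$, the positive and negative parts have norm at most $\Lambda$, where $\Lambda^2=\ell$ for $h_1$ and $\Lambda^2=\ell/2$ for $h_2$. Let $h$ be either direction.

Let $g$ be any weight function. Evaluating $\|f_t\|$ where $G(t)=1/2$ shows that $\|g\|\le2\sigma$. Fix $\eta\in(0,1/2)$, define $t_\pm$ by $G(t_-)=\eta$ and $G(t_+)=1-\eta$, and let

$$
J_-=[0,\min(t_-,1/2)],\qquad J_+=[\max(t_+,1/2),1].
$$

By the Cauchy-Schwarz inequality, $\eta\le2\sigma\sqrt{t_-}$ and $\eta\le2\sigma\sqrt{1-t_+}$. Hence $|h|\le2\sigma/\eta$ outside $J_-\cup J_+$. Since $\int|f_t|\le1$, that region contributes at most $2\sigma/\eta$ to $|\langle f_t,h\rangle|$.

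On $J_\pm$ one has $|f_{t_\pm}|=(1-\eta)g$, so $\|g\,\mathbb I_{J_\pm}\|\le\sigma/(1-\eta)$. As $g$ is positive, every subinterval $B$ of $J_-$ or $J_+$ satisfies

$$
\Big|\int_Bgh\Big|\le\max\Big\{\int_Bgh_+,\int_Bgh_-\Big\}\le Q:=\frac{\Lambda\sigma}{1-\eta}.
$$

Put $s=G(t)$. If $t_-\le t\le t_+$, then $f_t=(1-s)g$ on $J_-$ and $f_t=-sg$ on $J_+$. The two intervals together contribute at most $Q$. If $t<t_-$, split $J_-$ at $t$. The contribution is then at most $((1-s)+s+s)Q\le(1+\eta)Q$. The case $t>t_+$ is symmetric. Therefore, for every $g$,

$$
\sqrt{e(g,h)}\le\frac{1+\eta}{1-\eta}\,\frac\Lambda{\sqrt{2\ell}}+\frac2{\eta\sqrt{2\ell}} .
$$

Take $\eta=\ell^{-1/4}$ and let $\delta\to0$. The right-hand side tends to $1/\sqrt2$ for $h_1$, and to $1/2$ for $h_2$. ∎

## 3 Statistical Application

### 3.1 Testing at small levels

A vector of weights is usually tested against thousands of gene sets, so each test is run at a small level. Theorem 1.1 can be restated for that situation.

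**Corollary 3.1.** *For all $C,\delta>0$, there exist $\alpha>0$ and $n_0$ with the following property. For $n\ge n_0$ and $\rho^2=C\log n$, every GSEA or WKS test with ranked weights and true level at most $\alpha$ has power at most $\delta$ against $P_{\varepsilon,\rho}$, for some $\varepsilon\in I_n$.*

*Proof.* Otherwise, along a subsequence of sizes, there would be tests with levels tending to $0$ and power above $\delta$ throughout $I_n$. Taking $d_n=1$ for the other sizes contradicts Theorem 1.1. ∎

The interpretation of (1) follows the classical argument for limiting Pitman efficiencies (Wieand, 1976). Fix $g$ and a direction $h$ with $\|h\|=1$. By Charmpi and Ycart (2014), the class $\{f_t\}$ is Donsker, and under $P_0$ the process $\sqrt n(S_n-G)$ converges to a centered Gaussian process $Z$ with variance $\|f_t\|^2$. Under the densities $1+\rho h/\sqrt n$, the limit becomes $Z(t)+\rho\langle f_t,h\rangle$ (van der Vaart and Wellner, 1996, Theorem 3.10.12).

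Let $T=\sup|Z|$. By Marcus and Shepp (1972), $\log\mathrm{Prob}(T>x)\sim-x^2/(2\sigma^2)$. So the critical value at level $\alpha$ is equivalent to $\sigma\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. The limiting statistic differs from $\rho\sigma\sqrt{e(g,h)}$ by at most $T$. Hence the signal needed for a fixed power in $(0,1)$ satisfies

$$
\rho^2\sim\frac{2\log(1/\alpha)}{e(g,h)} .
$$

The Neyman-Pearson test needs $\rho^2\sim2\log(1/\alpha)$. For a given alternative, $\rho^2$ is proportional to the sample size. In this limiting sense, WKS with tuned weights needs at most four times as many genes as the optimal test, and at most twice as many in monotone directions. Neither factor can be reduced.

### 3.2 Comparison with classical weights

Consider the linear direction $h(t)=1-2t$, for which $\|h\|^2=1/3$. Write $w=1-t$ and $u=|1-2t|$. Direct integration in (1) gives the following values.

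| Weights | $\sup_t\langle f_t,h\rangle$ | $\lVert f_t\rVert^2$ | $e(g,h)$ |
|---|---|---|---|
| Ranks, $g=2w$ | $16/81$ | $\frac43(w^3+w^4-2w^5)$ | $\approx0.328$ |
| Constant (KS), $g=1$ | $1/4$ | $t(1-t)$ | $3/4$ |
| Formula (13), $g=2u$ | $1/3$ | $\frac13(1+u^4-2u^5)$ | $3125/3141\approx0.995$ |

The last function vanishes at $1/2$, and its efficiency is approached by positive weights. In this direction, the rank weights considered by Charmpi and Ycart lose more than half of the efficiency of KS. Formula (13) is nearly optimal.

The guarantees of Theorem 1.3 do require unranked weights. Consider depletion at the bottom of the list, that is, the monotone direction $h=\delta-\mathbb I_{[1-\delta,1]}$. For ranked $g$,

$$
|\langle f_t,h\rangle|\le\int_{1-\delta}^1g\le\delta,\qquad \sigma\ge\frac{\|g\|}2\ge\frac12 .
$$

Hence $e(g,h)\le4\delta/(1-\delta)$, which tends to $0$ with $\delta$.

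## 4 Conclusion

Two limits on the benefit of weighting have been determined. When the enriched fraction is unknown within $[n^{-a},n^{-b}]$, the best ranked weights require a squared signal of larger order than $\log n$. This holds for both the GSEA and the WKS centering. It cannot be remedied by a more accurate calculation of p-values, since all thresholds are allowed. When the local alternative is known, fixed weights guarantee the WKS test a limiting efficiency of exactly $1/4$, or $1/2$ in monotone directions.

The unranked weights that reach the order $\log\log n$ are artificial, and their threshold is not taken from the limiting distribution. They show that some shape restriction is needed in Theorem 1.1. Whether the lower bound extends to V-shaped weights, such as the absolute values of ranked correlations, is left open. So is the exact minimal power at a fixed conventional level such as 5%.
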